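# Completion of generic network matrices with hidden nodes from few selected entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ultrametric matrix is what the leaves of a tree network can measure when the internal nodes are hidden. We study the same completion problem for a connected network of arbitrary, unknown topology. Suppose the network has $n$ observed nodes, any number of hidden nodes and maximum degree $d$, and that its topology leaves $p$ degrees of freedom in the $n\times n$ matrix. We show that $O(d^2p\log n)$ adaptively selected exact entries suffice in expectation, for all nonzero link weights and almost all node weights. The method is given only an upper bound on the number of nodes. When all weights are generic the bound improves to $O(dp\log n)$, while $p$ entries are necessary even if the topology is known. For fixed $d$ and $k$ rounds of feedback, $O(kp\,n^{1/k})$ entries suffice. This is optimal for every $k\le\log n$ over networks with $O(n)$ nodes, and binary ultrametric matrices are already a hardest case. The results concern the number of entries: the method is not computationally efficient, and it tolerates noise only below a level that depends on the weights.**

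## I. Introduction

Most large networks can be measured only at some of their nodes. Routers cannot be probed, ancestral species cannot be sequenced, and the interior of a conductor carries no electrodes. The available data form a matrix of pairwise measurements between the accessible nodes, and obtaining all of it is often too expensive.

A low-rank matrix can be completed from about as many entries as it has parameters, up to logarithmic factors [2], [3]. Network matrices usually have full rank. Singh, Krishnamurthy, Balakrishnan and Xu [1] showed that this need not prevent completion. They recover a balanced ultrametric matrix, down to blocks of logarithmic size, from $n\log^2 n$ noisy entries chosen with feedback, and they ask which more general matrices can be recovered.

Ultrametric matrices come from trees, but many networks of interest have cycles. One example is a Gaussian graphical model with latent variables [8], where we measure covariances between observed variables. Another is a resistor network, where we measure effective resistances between terminals.

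Earlier guarantees rely on small separators. A tree of bounded degree can be recovered from $O(n\log n)$ exact leaf distances [4], and this is optimal [5], [18]. Lugosi, Truszkowski, Velona and Zwiernik [6] recover a generic Gaussian graphical model from $n\,\mathrm{polylog}\,n$ covariances, provided that no node is hidden and the graph is connected, with bounded degree and bounded treewidth. Bennett, Black, Nayyeri and Warton [7] point out that no subquadratic method was known for effective resistances beyond trees of bounded degree. A small separator helps because it produces a low-rank block. A general network with hidden nodes need not produce any.

We show that separators are unnecessary. Specifically, for a connected network of bounded degree with generic node weights, the matrix can be completed from $O(p\log n)$ exact entries, where $p$ is the number of degrees of freedom. The topology and the number of hidden nodes are unrestricted. Since $p$ is at most the number of nodes and links, such a network with $O(n)$ nodes needs no more entries than a binary tree, up to a constant factor. The methods of [1] and [6] remain preferable where they apply, since they are fast and that of [1] handles noise of constant variance.

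The proof has two steps. First, changing the weight of an observed node $s$ changes the matrix by a rank-one term whose left factor is column $s$. Differentiating a polynomial identity satisfied by the columns already known therefore gives a *linear* equation for the unknown column $s$. Second, the solution spaces of these equations for different $s$ must fit independently into one space of dimension $p$. The higher the rank of the matrix, the more of them must fit, and the smaller they are.

Several ingredients come from earlier work. Recovering a matrix one column at a time follows [3]. Jacobians are used to study completion within a known model in [9], [10]. The principle that a relation satisfied by one generic measurement holds identically is standard in rigidity theory [11], and the averaging step is backwards analysis [12].

Section II defines network matrices and bounds the ranks of their blocks. Section III gives the method and a guarantee for general algebraic models. Section IV applies it to networks, Section V proves lower bounds, and Section VI lists open questions.

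## II. Problem Setup

A *network* is a connected graph $G$ with node set $V$. The nodes $[n]=\{1,\dots,n\}$, with $n\ge2$, are *terminals*, and the others are *hidden*. The weights form an invertible real symmetric matrix $K$ indexed by $V$. For $u\ne v$, the entry $K_{uv}$ is zero unless $uv$ is a link. We call the entries on links the *link weights* and the diagonal entries the *node weights*. The *network matrix* is

$$M=K^{-1}\big[[n],[n]\big],$$

where $X[A,B]$ denotes the submatrix with rows $A$ and columns $B$. If $K$ is the precision matrix of a Gaussian vector, then $M$ is the covariance of the observed coordinates. Resistance matrices and ultrametric matrices are reduced to this form in Corollary 1.

An oracle returns any requested entry of $M$ exactly. A method uses $k$ *rounds* if it submits its queries in $k$ batches, each depending on the earlier answers. The method knows an upper bound $N$ on $|V|$ and nothing else about $G$ or $K$. "Almost all" and "generic" refer to Lebesgue measure, and $\log$ is the natural logarithm.

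Let $\mathcal V_G\subseteq\mathbb C^{n\times n}$ be the Zariski closure of the set of network matrices of $G$. The number of *degrees of freedom* is

$$p(G)=\dim\mathcal V_G .$$

It equals the generic rank of the Jacobian of $K\mapsto M$. It is at most the number of nodes plus the number of links, and it can be much smaller.

### A. Rank of Network Matrices

Fix a cyclic order of $[n]$. For disjoint $A,B\subseteq[n]$, restrict the order to $A\cup B$, and let $\mathrm{alt}(A,B)$ count the elements of $A$ that are followed by an element of $B$. For $c\ge1$, we call an $n\times n$ matrix $M$ *$c$-linked* if there is a cyclic order for which

$$\operatorname{rank}M[A,B]\ \ge\ \mathrm{alt}(A,B)/c\qquad\text{for all disjoint }A,B. \tag{1}$$

The order is used only in the analysis.

To verify (1) we use the König–Egerváry theorem for mixed matrices [13, Sec. 4.2]. It states that if $Y$ is obtained from a real matrix by adding distinct indeterminates to some of its entries, then

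$$\operatorname{rank}Y=\min_{I,J}\big(\operatorname{rank}Y[I,J]+\#\{\text{rows not in }I\}+\#\{\text{columns not in }J\}\big), \tag{2}$$

where the minimum is over the submatrices $Y[I,J]$ that contain no indeterminate.

**Lemma 1.** *Fix the off-diagonal entries of $K$. For almost every diagonal and all disjoint $A,B\subseteq V$,*

$$\operatorname{rank}K^{-1}[A,B]=\min_{A\subseteq Z\subseteq V\setminus B}\operatorname{rank}K[Z,V\setminus Z].$$

*Proof:* Let $U=V\setminus(A\cup B)$. The kernel of $K^{-1}[A,B]$ consists of the vectors $y$ supported on $B$ for which $x=K^{-1}y$ vanishes on $A$. The map $y\mapsto x$ identifies it with the kernel of $Y=K[A\cup U,B\cup U]$. Hence

$$\operatorname{rank}K^{-1}[A,B]=\operatorname{rank}Y-|U|.$$

For almost every diagonal, $Y$ has the same rank as when the diagonal entries are indeterminates. The admissible pairs in (2) are then the disjoint pairs $I\subseteq A\cup U$, $J\subseteq B\cup U$. Adding an unused node to $I$ or $J$ does not increase the expression in (2). We may therefore take $I=Z$ and $J=V\setminus Z$ with $A\subseteq Z\subseteq V\setminus B$. For such a pair the expression equals $\operatorname{rank}K[Z,V\setminus Z]+|U|$. ∎

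**Lemma 2.** *Let $G$ have maximum degree $d$ and a spanning tree of maximum degree $h$.*

*(a) For all nonzero link weights and almost all node weights, $M$ is $hd$-linked.*

*(b) For almost all weights, $M$ is $h$-linked.*

*Proof:* A depth-first tour of the spanning tree is a closed walk that visits every node at least once and at most $h$ times. Mark one visit to each terminal, and order the terminals cyclically by their marks.

Each element of $A$ counted by $\mathrm{alt}(A,B)$ starts a stretch of the tour, which runs from its mark to the mark of the following element of $B$. These stretches occupy disjoint positions of the tour. Every node therefore lies on at most $h$ of them.

(a) Let $A\subseteq Z\subseteq V\setminus B$. Every stretch has a step from $Z$ to $V\setminus Z$, so $K[Z,V\setminus Z]$ has at least $\mathrm{alt}(A,B)/h$ nonzero rows. Each of its columns has at most $d$ nonzero entries, and the supports of a column basis cover all nonzero rows. Its rank is thus at least $\mathrm{alt}(A,B)/(hd)$, and Lemma 1 gives (1).

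(b) A set of nodes meeting all paths from $A$ to $B$ meets every stretch, so it has at least $\mathrm{alt}(A,B)/h$ elements. By Menger's theorem there are at least that many node-disjoint paths from $A$ to $B$. Consider the minor of $M$ whose rows are their first nodes and whose columns are their last nodes.

Give weight $-1$ to the links of these paths, weight $0$ to all other links, and weight $3$ to all nodes. Then $K$ is block diagonal, and the block of each path has an entrywise positive inverse. The minor is nonzero at these weights. As it is a rational function, it is nonzero almost everywhere. ∎

**Remark:** The relation between disjoint paths and generic rank used in (b) is known [14]. It also shows that low-rank blocks can be entirely absent. Take a superconcentrator of bounded degree with $O(n)$ nodes [15], and identify its $i$th input and output to form terminal $i$. Then $p(G)=O(n)$, yet for generic weights every block $M[A,B]$ with $A\cap B=\emptyset$ has full rank.

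## III. Recovery of Columns

This section does not use networks or symmetry. A *model* is an algebraic subset of $\mathbb C^{n\times n}$ defined over $\mathbb Q$. We are given finitely many models and do not know which of them contains $M$. We first turn the models into a list of polynomials.

**Lemma 3.** *Let $W\subseteq\mathbb C^m$ be an algebraic set defined over $\mathbb Q$, of dimension at most $p$. There is a finite list of rational polynomials with the following property. At every $x\in W$, the gradients of the listed polynomials that vanish at $x$ have a common kernel of dimension at most $p$.*

*Proof:* List rational generators of the ideal of all polynomials vanishing on $W$. Let $W'$ be the set of points of $W$ at which their Jacobian has rank less than $m-p$. This is an algebraic set defined over $\mathbb Q$. If $W$ is nonempty then $W'\ne W$, because at a smooth point the kernel of the Jacobian is the tangent space.

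Repeat the construction with $W'$, and continue. A strictly decreasing chain of algebraic sets is finite, so we reach the empty set. For each $x\in W$, the generators of the last set of the chain that contains $x$ have the required property. ∎

For every model $\mathcal V$ and every nonempty $S\subseteq[n]$, apply Lemma 3, with $p=\dim\mathcal V$, to the closure of the projection of $\mathcal V$ onto the columns $S$. Let $\mathcal P$ be the union of these lists. It does not depend on the data, and it can be computed by elimination and radical computations [16].

Suppose the columns in $S$ are known. Let $F(S)$ be the set of polynomials in $\mathcal P$ that involve only these columns and vanish at $M$. Define

$$\mathcal T(S)=\Big\{Y\in\mathbb R^{n\times S}:\ \sum_{i\in[n],\,j\in S}\frac{\partial f}{\partial M_{ij}}(M)\,Y_{ij}=0\ \text{ for all }f\in F(S)\Big\}.$$

For $s\notin S$, define

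$$C_s(S)=\{u\in\mathbb R^n:\ u\,M[s,S]\in\mathcal T(S)\},$$

where $u\,M[s,S]$ is the outer product of a column and a row. Both sets are linear spaces that can be computed from the known columns. Since $F(S)$ grows with $S$,

$$C_s(S)\subseteq C_s(B)\qquad\text{whenever }\emptyset\ne B\subseteq S. \tag{3}$$

If $M$ lies in a model of dimension $p$, then Lemma 3 gives

$$\dim\mathcal T(S)\le p. \tag{4}$$

The method searches for column $s$ inside $C_s(S)$.

**Algorithm 1** RC (Recover Column)

```
Input: Oracle, list P, known columns S, index s not in S
  C ← C_s(S)
  I ← a set of dim C coordinates that determine a vector of C,
      found by Gaussian elimination
  Query oracle for M_is, i ∈ I
Output: the vector of C with these coordinates
```

**Algorithm 2** CRO (Complete in Random Order)

```
Input: Oracle, list P, number of rounds k
  s_1, ..., s_n ← uniformly random order of [n]
  t_a ← floor(n^(a/k)) for a = 1, ..., k
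  Query oracle for all of the first t_1 columns in this order
  for a = 2, ..., k do
    S ← the first t_(a-1) indices
    Run RC(Oracle, P, S, s_t) in parallel for t_(a-1) < t ≤ t_a
  end for
Output: the n columns
```

We call an invertible matrix $M$ *regular* if every $f\in\mathcal P$ that vanishes at $M$ also vanishes at $(M^{-1}+D)^{-1}$ for all sufficiently small diagonal $D$.

**Theorem 1.** *For every real $n\times n$ matrix $Q$ and almost every diagonal $D$, the matrix $(Q+D)^{-1}$ is regular. If $M$ is regular, Algorithm 2 returns $M$ exactly. If in addition $M$ is $c$-linked and lies in one of the models, of dimension $p$, then the expected number of queries is at most*

$$3c\,k\,p\,n^{1/k}.$$

The proof uses two lemmas, one for each of the steps described in the introduction.

**Lemma 4.** *If $M$ is regular and $s\notin S$, then column $s$ of $M$ lies in $C_s(S)$.*

*Proof:* Let $M(\tau)=(M^{-1}+\tau e_se_s^\top)^{-1}$. Its derivative at $\tau=0$ has entries $-M_{is}M_{sj}$. For $f\in F(S)$, regularity gives $f(M(\tau))=0$ for all small $\tau$. Differentiating at zero, we obtain

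$$\sum_{i\in[n],\,j\in S}\frac{\partial f}{\partial M_{ij}}(M)\,M_{is}M_{sj}=0 .$$

These are the equations that define $C_s(S)$, evaluated at $u_i=M_{is}$. ∎

**Lemma 5.** *Suppose $M$ is $c$-linked and lies in a model of dimension $p$. Then for every $R\subseteq[n]$ with $|R|\ge2$,*

$$\sum_{s\in R}\dim C_s(R\setminus\{s\})\le3cp.$$

*Proof:* Color $R$ with three colors so that elements that are consecutive in the cyclic order restricted to $R$ have different colors. Fix a color class $J$, and put $B=R\setminus J$ and $m_s=\dim C_s(B)$. By (3), it suffices to prove that $\sum_{s\in J}m_s\le cp$.

Go through $J$ in order of decreasing $m_s$. Keep $s$ if the row $M[s,B]$ is linearly independent of the rows already kept, and let $I$ be the set of indices kept. The linear map

$$\bigoplus_{s\in I}C_s(B)\to\mathcal T(B),\qquad (u_s)_{s\in I}\mapsto\sum_{s\in I}u_s\,M[s,B],$$

is injective because these rows are independent. By (4), $\sum_{s\in I}m_s\le p$.

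For $q\ge1$, let $A_q=\{s\in J:m_s\ge q\}$. Every element of $J$ is followed in $R$ by an element of $B$, so $\mathrm{alt}(A_q,B)=|A_q|$. By construction, $I\cap A_q$ indexes a row basis of $M[A_q,B]$. Thus (1) gives $|A_q|\le c\,|I\cap A_q|$, and

$$\sum_{s\in J}m_s=\sum_{q\ge1}|A_q|\le c\sum_{q\ge1}|I\cap A_q|=c\sum_{s\in I}m_s\le cp.\qquad∎$$

*Proof of Theorem 1:* For each $f\in\mathcal P$, the rational function $D\mapsto f((Q+D)^{-1})$ is either identically zero or nonzero almost everywhere. Since $\mathcal P$ is finite, the first claim follows. The second follows from Lemma 4 by induction on the rounds.

For the third claim, note first that $p\ge n$. Indeed, $\mathcal P$ contains defining equations of the model. By regularity, the model contains the $n$-dimensional family $(M^{-1}+D)^{-1}$ with $D$ small. The first round therefore costs $nt_1\le p\,n^{1/k}$ queries.

Now consider a column $s=s_t$ recovered in round $a\ge2$. It costs $\dim C_s(S)$ queries, where $|S|=t_{a-1}\ge1$. Conditionally on the set $R=S\cup\{s\}$, the index $s$ is uniform in $R$. By Lemma 5, its expected cost is at most $3cp/(t_{a-1}+1)$. The expected cost of the round is at most

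$$3cp\,\frac{t_a}{t_{a-1}+1}\le3cp\,n^{1/k}.$$

Summing over the $k$ rounds completes the proof. ∎

**Remark:** The algorithm is not told $c$, $p$ or the correct model. Adding models makes $\mathcal P$ longer but does not change the bound on the number of queries.

## IV. Recovery of Network Matrices

We now take as models the sets $\mathcal V_{G'}$ for all networks $G'$ with terminals $[n]$ and at most $N$ nodes. There are finitely many. Each is defined over $\mathbb Q$, being the closure of the image of a rational map with rational coefficients.

**Theorem 2.** *Let $G$ be a connected network with at most $N$ nodes, maximum degree $d$, and a spanning tree of maximum degree $h\le d$. Let $p=p(G)$ and $k\ge1$.*

*(a) For all nonzero link weights and almost all node weights, Algorithm 2 returns $M$ exactly in $k$ rounds, using at most $3hd\,k\,p\,n^{1/k}$ queries in expectation.*

*(b) For almost all weights, the expected number of queries is at most $3h\,k\,p\,n^{1/k}$.*

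*With $k=\lceil\log n\rceil$, these bounds are $O(d^2p\log n)$ and $O(hp\log n)$.*

*Proof:* Fix the link weights. For almost all node weights, $K$ and its block on the hidden nodes are invertible. Then $M^{-1}$ is the Schur complement of that block. Adding a diagonal matrix to $M^{-1}$ is therefore the same as changing the node weights of the terminals.

For each $f\in\mathcal P$, the value $f(M)$ is a rational function of the node weights. Outside a null set of node weights, it vanishes only if it vanishes identically. Hence $M$ is regular for almost all node weights. The same argument, with all weights as variables, shows that $M$ is regular for almost all weights.

Finally, $M\in\mathcal V_G$. Theorem 1 and Lemma 2 now give both claims. ∎

The bound does not involve $N$. Part (b) also allows nodes of large degree, as long as some spanning tree has small degree.

**Remark:** The proofs do not use symmetry. They apply when $K_{uv}$ and $K_{vu}$ are separate nonzero weights on each link, with $\mathcal V_G$ and $p(G)$ defined accordingly. This covers the expected occupation times of a continuous-time Markov chain with hidden states and generic killing rates, provided every transition has a reverse transition.

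In a resistor network the node weights are determined by the link weights. The method can supply the missing randomness itself, which also handles ultrametric matrices. Recall that an ultrametric matrix has entries $M^*_{ij}=\beta_A$, where $A$ is the smallest cluster of a rooted tree containing the leaves $i$ and $j$. The values $\beta_A$ are positive and increase strictly towards the leaves.

**Corollary 1.** *Let $G$, $h$ and $p$ be as in Theorem 2. For almost all positive conductances on $G$, all effective resistances between terminals can be recovered with probability one in $k$ rounds, from at most $n+3hkp\,n^{1/k}$ of them in expectation. For almost all values $\beta_A$, an ultrametric matrix whose clusters have at most $b$ children can be recovered in $k$ rounds from $O(bk\,n^{1+1/k})$ entries in expectation.*

*Proof:* Let $L$ be the Laplacian and $\rho$ the effective resistance, and fix a terminal $o$. Draw $\gamma$ and $\lambda_v$, $v\in V$, independently and uniformly from $[1,2]$. Put $\Lambda=\operatorname{diag}(\lambda)$ and

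$$K=\Lambda^{-1}\big(L+\gamma^{-1}e_oe_o^\top\big)\Lambda^{-1}.$$

The standard formula for the Green function grounded at $o$ gives

$$M_{ij}=\lambda_i\lambda_j\Big(\gamma+\tfrac12(\rho_{io}+\rho_{jo}-\rho_{ij})\Big). \tag{5}$$

Only the $\lambda_i$ of terminals appear here, so the method need not know the hidden nodes. It queries all $\rho_{io}$ in the first round. Each entry of $M$ then costs at most one resistance, and $M$ determines $\rho$ on the terminals.

It remains to check that $K$ is generic. Let $K'$ be a positive definite weight matrix on $G$ with negative link weights. Since $G$ is connected, $\lambda'=K'^{-1}e_o$ is entrywise positive. The matrix $\operatorname{diag}(\lambda')K'\operatorname{diag}(\lambda')$ has row sums $\lambda'_oe_o$, so it is a Laplacian on $G$ plus $\lambda'_oe_oe_o^\top$.

The image of the rational map from the conductances, $\gamma$ and $\lambda$ to $K$ therefore contains an open set of weights. Its Jacobian has full rank almost everywhere, so preimages of null sets are null. By Fubini's theorem, for almost all conductances, Theorem 2(b) applies with probability one.

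For an ultrametric matrix, join each cluster $A$ to each child $A'$ by a resistance $\beta_{A'}-\beta_A$. Join the root to a new terminal $o$ by a resistance $\beta_{[n]}$. Then $M^*_{ij}=\frac12(\rho_{io}+\rho_{jo}-\rho_{ij})$, so (5) turns entries of $M^*$ into entries of $M$, and row $o$ of $M$ is known. This tree has at most $2n$ nodes, so $p\le4n$, and $h\le b+1$. ∎

The method does not depend on reading many digits of a single entry. It is stable under small errors, in the following qualitative sense.

**Corollary 2.** *For weights as in Theorem 2, there are $\varepsilon_0>0$ and $C<\infty$, depending on the weights, $N$ and $k$, such that the following holds for $0<\varepsilon<\varepsilon_0$. Suppose every answer is in error by at most $\varepsilon$, and Algorithm 2 replaces each test $x=0$ by $|x|\le\sqrt\varepsilon$. Then it queries the same entries as before, and every entry of its output is within $C\varepsilon$ of that of $M$.*

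*Proof:* Fix the random order. The exact run consists of finitely many zero tests and arithmetic operations, and it never divides by zero. Along this sequence of operations, every computed number is a Lipschitz function of the answers near their true values. The errors therefore change each number by at most $C\varepsilon$.

For small $\varepsilon$, numbers that were zero stay below $\sqrt\varepsilon$ in absolute value, and the others stay above it. Every test thus has its original outcome. There are finitely many orders, so the constants can be chosen to work for all of them. ∎

## V. Necessary Number of Entries

We first show that Theorem 2(b) is within a factor $O(h\log n)$ of optimal for each individual topology.

**Theorem 3.** *Let $G$ be known, and draw its weights from any distribution with a density. For any method, the probability that it returns $M$ after fewer than $p(G)$ queries is zero.*

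*Proof:* Fix the random choices of the method and a set $\Omega$ of fewer than $p(G)$ entries. When the method queries exactly $\Omega$, its output is a measurable function of $M_\Omega$.

Outside a null set of weights, the Jacobian of $M$ has rank $p(G)$, and that of $M_\Omega$ has locally constant rank $r<p(G)$. Near such a point, choose $r$ entries of $\Omega$ and one further entry $M_{ij}$ with linearly independent gradients. Extend them to local coordinates on the space of weights.

In these coordinates $M_\Omega$ depends only on the first $r$ coordinates, while $M_{ij}$ is the next one. By Fubini's theorem, $M_{ij}$ equals a given function of $M_\Omega$ only on a null set. A union over countably many neighborhoods and finitely many $\Omega$ finishes the proof. ∎

Next we show that the logarithm and the dependence on the number of rounds are necessary. The case of unrestricted feedback is known for tree reconstruction [5], [18], and the tradeoff has the same form as in parallel sorting [17]. We give a proof because we need a bound that holds for generic values.

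**Theorem 4.** *There is a distribution on $n\times n$ ultrametric matrices with binary trees, under which the values $\beta_A$ have a density given the tree, with the following property. Every $k$-round method with error probability at most $\delta<1/2$ uses in expectation at least*

$$\frac{kn}{8}\Big(n^{(1-2\delta)/k}-1\Big)\ \ge\ \frac{1-2\delta}{8}\,n\log n$$

*queries.*

*Proof:* Give each index $i$ an independent infinite string $x_i$ of fair bits. For each finite binary word $w$, draw $\beta_w$ independently and uniformly from $(1-2^{-|w|},\,1-2^{-|w|-1})$. For $i\ne j$, set $M^*_{ij}=\beta_w$, where $w$ is the longest common prefix of $x_i$ and $x_j$. Draw the diagonal entries independently and uniformly from $(1,2)$.

Tell the method all the $\beta_w$ and the diagonal, and condition on these and on its random choices. When it queries $(i,j)$ with $i\ne j$, also reveal $x_i$ and $x_j$ up to and including their first disagreement. The history then specifies a prefix of each $x_i$, of some length $\ell_i$. All strings with these prefixes produce the same history, so the unrevealed bits remain independent and fair.

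Suppose $i$ takes part in $q$ off-diagonal queries in some round. For $\ell_i$ to grow by more than $g$, the next $g$ bits of $x_i$ must agree with the corresponding bits of one of its $q$ partners. The conditional expected growth of $\ell_i$ is therefore at most

$$\sum_{g\ge0}\min(1,q2^{-g})\le\log_2(1+4q).$$

To check the inequality for $q\ge1$, write $q=2^ay$ with $1\le y<2$. The sum is then $a+1+y\le a+2+\log_2y$.

Let $m$ be the expected number of queries. Each query involves at most two indices. Summing over all $n$ indices and $k$ rounds, and applying Jensen's inequality, we obtain

$$\mathbb E\sum_i\ell_i\le kn\log_2\Big(1+\frac{8m}{kn}\Big). \tag{6}$$

Suppose that at the end the known prefix of some $x_i$ is a prefix of the known prefix of another $x_j$. Then each possible value of $M^*_{ij}$ has conditional probability at most $1/2$. This event therefore has probability at most $2\delta$.

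Otherwise the known prefixes form a prefix code. Kraft's inequality and convexity then give $\sum_i\ell_i\ge n\log_2n$. The left side of (6) is thus at least $(1-2\delta)n\log_2n$. Rearranging proves the first bound, and $e^z-1\ge z$ gives the second. ∎

For $\delta\le1/n$ and $k\le\lceil\log n\rceil$, the bound is $\Omega(kn^{1+1/k})$. By the reduction in Corollary 1, it applies to network matrices with generic weights, degree three and $O(n)$ nodes. It matches Theorem 2 on this class.

**Remark:** Three examples explain the remaining hypotheses. In each, the answers differ from a fixed matrix only in $O(1)$ entries determined by a random pair $\{a,b\}$, so finding them takes $\Omega(n^2)$ queries. Write $E=I+\frac12(e_ae_b^\top+e_be_a^\top)$.

1) *The bound must depend on the degree.* Take an ultrametric matrix whose only cluster, apart from the root and the leaves, is $\{a,b\}$. Here $p=O(n)$ and the values may be generic.

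2) *Some node weights must be excluded.* Let $H$ be the tridiagonal matrix of order $n/2$ with diagonal entries $3$ and adjacent entries $-1$, and let $|a-b|\ge2$. With $P_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}$, put $K=H\otimes P_++E^{-1}\otimes P_-$. This network is connected, has degree at most $7$ and has no hidden nodes. Its matrix is $M=H^{-1}\otimes P_++E\otimes P_-$. By Theorem 2(a), an arbitrarily small random change to the diagonal of $K$ lowers the cost from $\Omega(n^2)$ to $O(n\log n)$.

3) *The tolerable noise must depend on the weights.* Obtain $K$ from $E^{-1}$ by adding a path of very weak links through all nodes, and perturb all weights slightly. For any fixed $\varepsilon$, the entries of $M$ can then be within $\varepsilon$ of those of $E$.

## VI. Discussion

For connected networks of bounded degree with generic weights, ignorance of the topology costs at most a logarithmic factor in the number of entries, however many nodes are hidden. Several questions remain.

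First, the list $\mathcal P$ is built by enumerating all networks, and we have no useful bound on the running time. It would be valuable to find classes of networks with hidden nodes for which enough identities can be found quickly.

Second, the lower bounds give $\Omega(p)$ for every topology and $\Omega(n\log n)$ in the worst case. When $p$ is much larger than $n$, we do not know whether $O(p+n\log n)$ entries suffice.

Third, Corollary 2 gives no explicit noise threshold. A quantitative version needs a measure of signal strength for general networks, playing the role of the gap in [1].

Finally, the second example of Section V uses link weights of both signs. Our results do not decide whether genericity can be dropped for resistor networks, and in particular for the unweighted graphs studied in [7].
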